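# OPTIMAL STATIONARY PROGRAMS WITHOUT A PRODUCTIVITY ASSUMPTION IN VON NEUMANN MODELS WITH CONCAVE QUADRATIC UTILITY BOUNDED ON STEADY STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A von Neumann growth model with non-negative output matrix and concave quadratic utility is shown to have an optimal stationary program at every discount factor, provided that steady states exist and their utility is bounded above. For rational data a finite complementary pivot algorithm computes one. This removes the δ-productivity hypothesis from the theorem of Chung and Gale and covers models with no competitive stationary program. The bound on utility cannot be dropped: if it fails and endowments are positive, no stationary program is optimal at discount factors near one.

## 1. INTRODUCTION

The existence of optimal stationary programs in multi-sector models with discounting goes back to Sutherland [14] and Koopmans [11]. Hansen and Koopmans [8] approximated such programs by fixed point methods, and Dantzig and Manne [6] computed them exactly, for linear utility, with Lemke's algorithm [12]. Chung and Gale [5] extended this to concave quadratic utility under two hypotheses: the utility of steady states is bounded above, and the technology is δ-productive, in a weak form of the condition of Peleg and Ryder [13]. Related uses of Lemke's algorithm are given by Evers [7] and Jones [9]. Khan and Mitra [10] proved existence for convex technologies without strict δ-productivity, but they retain the possibility of inaction, which in the present model implies the weak form.

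These algorithms look for a steady state supported by stationary competitive prices. An economy which must meet fixed requirements, and whose capital grows slowly compared with its rate of impatience, may have no such steady state. It may nevertheless have an optimal one.

Our main purpose is to remove the productivity hypothesis from the theorem of [5]. We keep its linear technology, its concave quadratic utility and its bound on steady state utility, and beyond these we assume only that some steady state exists. We prove that an optimal stationary program then exists, and we give a finite algorithm which finds one when the data are rational. Under the hypotheses of [5], and under strictly weaker ones, the program found is competitive. No polynomial bound on the number of pivots is claimed.

A second purpose is to show that the remaining hypothesis is the right one. For a given technology and concave quadratic utility, bounded steady state utility is necessary and sufficient for existence at all discount factors and all endowments which admit a steady state.

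The algorithm starts from the undiscounted problem and moves the discount factor toward δ, pivoting as it goes. If prices become infinite on the way, their limiting direction identifies constraints which, once tight, must stay tight forever. These are made into equations and the process is repeated. Several ingredients are borrowed. The pivoting rule is Lemke's, and deformation of the discount rate was used by Benhabib and Nishimura [2] to study uniqueness of steady states. Turning inequalities into equations when multipliers fail to exist is the facial reduction of Borwein and Wolkowicz [4]. Dual eigenvectors appear as obstructions to controllability in Aubin, Frankowska and Olech [1], and the subspaces of Section 2 are those of Wong [15]. The summation in Theorem 1 and the first step of Lemma 4 adapt arguments of [5].

## 2. THE MODEL AND THE OPTIMALITY CONDITIONS

The data are $m$ by $n$ matrices $A$ and $B$ with $B\ge0$, an endowment vector $b$ whose coordinates may have either sign, a concave differentiable utility $\omega$ on $R^n$, and a discount factor $\delta\in(0,1)$. A *program* is a sequence of non-negative $n$-vectors satisfying

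$$Ax_{t+1}\le Bx_t+b,\qquad t=0,1,\dots \tag{2.1}$$

It is convenient to include the conditions $x_{t+1}\ge0$ in (2.1). We adjoin to $A$ the negative of the identity matrix, and to $B$ and $b$ zeros. From now on $A$, $B$ and $b$ have $N=m+n$ rows, the last $n$ being the *sign rows*. A *steady state* is then any solution of

$$(A-B)x\le b. \tag{2.2}$$

A row is *tight* when it holds with equality. A subscript $E$ selects the rows in the set $E$, and a vector $p$ is *carried by* $E$ if it vanishes outside $E$. We write $e$ for a vector of ones.

The stationary program at a steady state $x$, or briefly $x$ itself, is *optimal* if

$$\limsup_{T\to\infty}\ \sum_{t=0}^T\delta^t\big(\omega(x_t)-\omega(x)\big)\le0$$

for all programs with $x_0=x$. This is the usual comparison of discounted values whenever the series converges.

<u>Definition</u>:

A steady state $x$ is *competitive* if some $p\ge0$, carried by the rows tight at $x$, satisfies

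$$p(A-\delta B)=\nabla\omega(x). \tag{2.3}$$

These are the competitive conditions of [5], with the dual slack variables appearing as prices of the sign rows. The two hypotheses of [5] are

$$(A-\delta B)x\le b\quad\text{for some }x, \tag{2.4}$$

$$\omega\text{ is bounded above on the set of steady states.} \tag{2.5}$$

Since $B\ge0$, any solution of (2.4) is a steady state. We shall also use the following condition.

(2.6) There do not exist a steady state $x$, a number $\lambda\in[\delta,1)$ and a vector $p\ge0$, carried by the rows tight at $x$, such that $p(A-\lambda B)=0$ and $pb<0$.

Condition (2.4) implies (2.6). Indeed, a solution of (2.4) satisfies $(A-\lambda B)x\le b$ for $\lambda\ge\delta$, and multiplying by $p$ gives $pb\ge0$.

Without some such condition there may be no competitive steady state. Take the single constraint $x_{t+1}\le2x_t-2$, with $\omega(x)=-x$ and $\delta\le\frac12$. Then (2.3) reads $p(1-2\delta)=-1$, which is impossible. Yet $x=2$ is optimal. Any shortfall from 2 would at least double in each period, so the constant program is the only one starting there. We now describe this phenomenon in general.

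For a set $E$ of rows, let $S(E)$ be the set of steady states at which these rows are tight. Define subspaces of $R^n$ by

$$W_0=\{0\},\qquad W_{k+1}=\{z: A_Ez\in B_EW_k\}.$$

They increase with $k$ and are constant from $k=n$ on. Put $W(E)=W_n$. Then $W(\emptyset)=R^n$ and $A_EW(E)\subset B_EW(E)$, and by induction $W(F)\subset W(E)$ when $F\supset E$. If a program starts at $x\in S(E)$ and keeps the rows of $E$ tight, then $z_t=x_t-x$ satisfies $z_0=0$ and $A_Ez_{t+1}=B_Ez_t$. Hence $z_t\in W(E)$ for all $t$.

An equation between $n$-vectors holds *on* a subspace if both sides have the same product with every vector of that subspace.

**Lemma 1:**

If $p$ is carried by $E$, $\lambda\ne0$ and $p(A-\lambda B)=0$ on $W(E)$, then $pB=0$ on $W(E)$.

■ Suppose $pB=0$ on $W_k$, as is true for $k=0$. For $z\in W_{k+1}$ there is $z'\in W_k$ with $A_Ez=B_Ez'$. Then $\lambda pBz=pAz=pBz'=0$. ■

<u>Definition</u>:

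A set $E$ of rows is a *trap* if

(i) $S(E)$ is not empty;

(ii) every program starting in $S(E)$ keeps the rows of $E$ tight in all periods;

(iii) $B_Ez=0$ for every non-negative $z\in W(E)$.

A vector $p$ is *admissible* for $E$ if $p_i\ge0$ for all $i\notin E$.

The empty set is a trap whenever a steady state exists. We note two consequences of the definition.

First, let $E$ be a trap and $a\in S(E)$. The polyhedron $\{x\in a+W(E):x\ge-e\}$ is the sum of a polytope and the cone $\{z\in W(E):z\ge0\}$. On this cone $B_Ez=0$ and $Bz\ge0$. So there is a constant $C$ such that

$$pB(x-a)\ge-C|p|\quad\text{for all admissible }p\text{ and all }x\in a+W(E)\text{ with }x\ge-e. \tag{2.7}$$

Second, let $x\in S(E)$, and let $p$ be admissible and carried by the rows tight at $x$. For any program starting at $x$, the vectors $z_t=x_t-x$ lie in $W(E)$, and (ii) gives

$$pBz_t-pAz_{t+1}=p(Bx_t+b-Ax_{t+1})\ge0. \tag{2.8}$$

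Equality holds only if every row with $p_i\neq0$ is tight in period $t$. By (2.7) the sequence $pBz_t$ is bounded below.

**Theorem 1:**

Let $E$ be a trap and $x\in S(E)$. Suppose some admissible $p$, carried by the rows tight at $x$, satisfies $p(A-\delta B)=\nabla\omega(x)$ on $W(E)$. Then $x$ is optimal.

■ For a program starting at $x$, concavity and (2.8) give

$$\begin{aligned}\sum_{t=0}^T\delta^t\big(\omega(x_t)-\omega(x)\big)&\le\sum_{t=0}^T\delta^tp(A-\delta B)z_t\\&=\sum_{t=0}^{T-1}\delta^{t+1}(pAz_{t+1}-pBz_t)-\delta^{T+1}pBz_T\ \le\ -\delta^{T+1}pBz_T.\end{aligned}$$

Since $pBz_T$ is bounded below, the upper limit of the right side is at most zero. ■

For $E=\emptyset$ this is the familiar fact that competitive steady states are optimal. The next lemma shows how larger traps arise.

**Lemma 2:**

Let $E$ be a trap and $0<\lambda<1$, and let $p$ be admissible with $p(A-\lambda B)=0$ on $W(E)$. Put $F=E\cup\{i:p_i\ne0\}$. If $S(F)$ is not empty, then $F$ is a trap.

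■ Take a program starting at $x\in S(F)$ and put $\kappa_t=pBz_t$. Since $pAz_{t+1}=\lambda\kappa_{t+1}$, (2.8) says that $\lambda\kappa_{t+1}\le\kappa_t$. As $\kappa_0=0$, all $\kappa_t$ are non-positive. If one were negative the sequence would tend to $-\infty$, whereas it is bounded below. So all $\kappa_t$ vanish and equality holds in (2.8). This proves (ii).

Now let $z\ge0$ lie in $W(F)\subset W(E)$. Lemma 1, applied to $F$, gives $pBz=0$. Also $B_Ez=0$, because $E$ is a trap. Hence $\sum_{i\in F\setminus E}p_iB_iz=0$. Here $p_i>0$ and $B_iz\ge0$, so each $B_iz$ is zero. This proves (iii). ■

## 3. THE CASE OF QUADRATIC UTILITY

From here on $\omega(x)=cx-\frac12xDx$, with $D$ symmetric and positive semi-definite. When steady states exist, (2.5) is equivalent to the following condition, which does not involve $b$:

$$cz\le0\quad\text{whenever}\quad(A-B)z\le0\ \text{ and }\ Dz=0. \tag{3.1}$$

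Indeed, if $z$ violates (3.1), then $\omega$ is unbounded on the steady states $x+sz$, $s\ge0$. If (3.1) holds, Farkas' lemma gives $c=p(A-B)+Dw$ for some $p\ge0$ and some $w$. Then $\omega(x)\le pb+\frac12wDw$ for every steady state $x$.

The main result is as follows.

**Theorem 2:**

Let $B\ge0$, let $\omega$ be concave quadratic and let $0<\delta<1$. Suppose that a steady state exists and that (2.5) holds.

(a) There is an optimal stationary program.

(b) If all the data are rational, the algorithm below finds one in finitely many steps, using at most $m+n+1$ stages. The program found is rational, and its binary length is polynomial in that of the data.

(c) If (2.6) also holds, in particular if (2.4) holds, there is a competitive stationary program. For rational data the algorithm finds one in its first stage.

The proof occupies the rest of this section. Each stage starts from a trap $E$, the first stage from $E=\emptyset$. It ends either with an optimal steady state or with a larger trap.

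*The complementarity problem.* Fix a trap $E$, let $R$ be the set of the remaining rows, and write

$$W=W(E),\qquad Z=\{z\in W:(A-B)_Ez=0\}.$$

Choose a vertex $a$ of $S(E)$. Choose also a maximal set $G\subset E$ such that the rows of $B_G$ are linearly independent as functions on $W$. By Lemma 1,

$$\text{for }\lambda\neq0\text{ the rows of }(A-\lambda B)_G\text{ are linearly independent on }W. \tag{3.2}$$

Since $A_EW\subset B_EW$, any linear relation on $W$ among the rows of $B_E$ also holds among those of $A_E$. So $Z$ is already defined within $W$ by the rows of $G$, and $\dim Z=\dim W-|G|$.

To avoid degeneracy we use a perturbation $\theta=(r,g)\in R^N\times R^n$, taken from the sequence

$$\theta_h=\big(2^{-h},2^{-h^2},\dots,2^{-h^{N+n}}\big),\qquad h=2,3,\dots$$

Let $r'$ denote the last $n$ coordinates of $r$. We omit the finitely many $h$ for which $r>Br'$ fails. A non-zero polynomial vanishes at only finitely many $\theta_h$, since for large $h$ one of its monomials dominates the others.

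The problem is to find $\lambda\in[\delta,1]$, a point $x\in a+Z$, a vector $p$ carried by $G\cup R$, and a vector $u$ such that

$$(A-B)_Rx+u=b_R+r_R, \tag{3.3}$$

$$p(A-\lambda B)=\nabla\omega(x)-g\quad\text{on }W, \tag{3.4}$$

$$p_R\ge0,\qquad u\ge0,\qquad p_Ru=0. \tag{3.5}$$

Every solution has $x\ge-r'\ge-e$, by the sign rows.

Put $v=p_R-u$, so that $p_R$ and $u$ are the positive and negative parts of $v$. Apart from $\lambda$, the unknown is $y=(x-a,p_G,v)$. It ranges over a space of dimension $d=\dim W+|R|$, and $d$ is also the number of equations in (3.3) and (3.4). For $I\subset R$, let *orthant* $I$ be the set of $y$ with $v_i\ge0$ for $i\in I$ and $v_i\le0$ for $i\in R\setminus I$. Once bases of $W$ and $Z$ are chosen, the equations on this orthant take the form

$$K_I(\lambda)\,y=q(\theta). \tag{3.6}$$

Here $K_I(\lambda)$ is a $d$ by $d$ matrix with entries affine in $\lambda$, and $q$ is an affine map onto $R^d$ which does not depend on $I$.

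*The path.* Call a solution in orthant $I$ *regular* if the map $(\lambda,y)\mapsto K_I(\lambda)y$ has derivative of rank $d$ there, under the following restrictions: the coordinates $v_i$ which vanish at the solution are held at zero, and $\lambda$ is held fixed if it equals $\delta$ or 1.

We use two standard facts from [3]. The critical values of a polynomial map into $R^d$ lie in the zero set of a non-zero polynomial (the semi-algebraic Sard theorem), and a semi-algebraic set has finitely many connected components. Only finitely many polynomial maps occur in the definition of regularity. So the first fact shows that, for all large $h$, every solution is regular.

Counting dimensions and applying the implicit function theorem, we find three kinds of regular solution.

1. If $\lambda=\delta$ or $\lambda=1$, no $v_i$ vanishes and $K_I(\lambda)$ is non-singular. Exactly one curve of solutions leaves the point, with $\lambda$ as local parameter.
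2. If $\delta<\lambda<1$ and no $v_i$ vanishes, the nearby solutions form a smooth curve through the point.
3. If $\delta<\lambda<1$ and some $v_i$ vanishes, only one does. Exactly one curve leaves the point into each of the two adjacent orthants, with $v_i$ as local parameter.

Thus the regular solutions form a one-dimensional manifold whose boundary consists of the points of the first kind. The points of the second kind form finitely many connected *arcs*.

These arcs are explicit. If $K_I(\lambda)$ is singular at a point of an arc, the line through that point in the direction of the kernel also satisfies (3.6). The arc is then part of this line, and $\lambda$ is constant on it. Otherwise the arc is the graph of the rational function $K_I(\lambda)^{-1}q(\theta)$ over an interval. In the first case its end is found by a ratio test, and in the second by comparing real roots of polynomials in $\lambda$. For rational data these operations, and the rank tests for regularity, are exact finite computations with real algebraic numbers.

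**Lemma 3:**

There is a solution with $\lambda=1$. If it is regular, it is the only one.

■ For $\lambda=1$, (3.3)–(3.5) are the Kuhn–Tucker conditions for maximizing $\omega(x)-gx$ subject to $x\in a+Z$ and $(A-B)_Rx\le b_R+r_R$. The point $a$ is feasible.

A non-zero recession direction $z$ of the feasible set satisfies $(A-B)z\le0$ in all rows, so $z\ge0$ and $gz>0$. Either $zDz>0$, or $Dz=0$ and then $cz\le0$ by (3.1). In both cases the objective tends to $-\infty$ along $z$. Its upper level sets in the feasible set are therefore compact, and the maximum is attained.

The Kuhn–Tucker pairs of a concave program form a convex set. A regular solution is isolated in this set, so it is unique. ■

A *run* starts at a solution with $\lambda=1$, obtained by solving this concave quadratic program, and follows the arc leaving it. When a coordinate $v_i$ reaches zero, the run exchanges $p_i$ and $u_i$ and follows the arc in the adjacent orthant. This is the complementary pivot. A run which meets a solution that is not regular is abandoned.

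A run begins at a boundary point of a one-dimensional manifold, so it uses no arc twice. By Lemma 3 it cannot return to $\lambda=1$. Unless abandoned, it therefore reaches $\lambda=\delta$ or enters an arc along which $|y|\to\infty$, after finitely many pivots.

In the second case $\lambda$ and $y/|y|$ have limits, which can be read off from the explicit form of the arc. Denote the limit of $\lambda$ by $\tilde\lambda$, and the limits of $(x-a)/|y|$, $p/|y|$ and $u/|y|$ by $\tilde z$, $\tilde p$ and $\tilde u$. The next lemma is the key step.

**Lemma 4:**

If a run ends on an unbounded arc in orthant $I$, then $\tilde p$ is admissible and carried by $G\cup I$, and

$$\tilde p(A-\tilde\lambda B)=0\ \text{ on }W,\qquad\tilde p_R\ne0,\qquad\tilde\lambda<1.$$

■ The first assertions hold for $p$ along the arc and pass to the limit. Dividing (3.3) and (3.4) by $|y|$ gives

$$(A-B)_R\tilde z+\tilde u=0,\qquad\tilde p(A-\tilde\lambda B)+D\tilde z=0\ \text{ on }W, \tag{3.7}$$

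where $\tilde z\in Z$, $\tilde u\ge0$ and $\tilde p_R\tilde u=0$. It follows that $(A-B)\tilde z\le0$ in all rows, so $\tilde z\ge0$, and that $\tilde p(A-B)\tilde z=0$. Multiplying the second equation of (3.7) by $\tilde z$, we obtain

$$(1-\tilde\lambda)\,\tilde pB\tilde z+\tilde zD\tilde z=0.$$

Property (iii) of the trap gives $B_E\tilde z=0$, so both terms are non-negative. Hence $D\tilde z=0$, and $\tilde p(A-\tilde\lambda B)=0$ on $W$.

Next let $x$ belong to any solution on the arc, and let $\pi$ be admissible and carried by $G\cup I$. We have $x-a\in Z$, $u_I=0$ and $(A-B)a\le b$. Therefore

$$\pi(A-B)(x-a)=\pi_I\big(b_I+r_I-(A-B)_Ia\big)\ge\pi_Rr_R. \tag{3.8}$$

Suppose that $\tilde p_R=0$. Then $\tilde p=0$ by (3.2). Also $\tilde z\ne0$, for otherwise $\tilde u=0$ by (3.7), and the limit of $y/|y|$ would vanish. Along the arc, concavity, (3.4), (3.8) with $\pi=p$, and (2.7) give

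$$\begin{aligned}(\nabla\omega(a)-g)(x-a)&\ge(\nabla\omega(x)-g)(x-a)\\&=p(A-B)(x-a)+(1-\lambda)\,pB(x-a)\ \ge\ -C|p|.\end{aligned}$$

Divide by $|y|$ and pass to the limit. Since $\tilde p=0$ and $D\tilde z=0$, the result is $(c-g)\tilde z\ge0$. But $c\tilde z\le0$ by (3.1), and $g\tilde z>0$. This contradiction shows that $\tilde p_R\ne0$.

Finally, if $\tilde\lambda=1$, the left side of (3.8) vanishes for $\pi=\tilde p$ while the right side is positive. So $\tilde\lambda<1$. ■

*The algorithm.* In the stage belonging to $E$, make runs with successive terms of the sequence $\theta_h$ until one of the following tests is passed.

(α) The run reaches $\lambda=\delta$ in orthant $I$, and the unperturbed vector $K_I(\delta)^{-1}q(0)$ lies in orthant $I$. In this case stop and return its $x$.

(β) The run ends on an unbounded arc, and $S(F)$ is not empty, where $F=E\cup\{i:\tilde p_i\neq0\}$. In this case begin a new stage with $F$.

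*Proof of (a) and (b).* In case (α) we have a solution of (3.3)–(3.5) with $\lambda=\delta$ and $\theta=0$. Its $x$ lies in $S(E)$ and is optimal by Theorem 1. In case (β), Lemmas 2 and 4 show that $F$ is a trap strictly containing $E$. So there are at most $N+1$ stages.

We show that each stage ends. For $I\subset R$, let $P_I$ be the set of $\theta$ for which (3.6) has a solution in orthant $I$ with $\lambda=\delta$. Let $Q_I$ be the set of $\theta$ for which some $x\in a+Z$ satisfies $(A-B)_Rx\le b_R+r_R$, with equality in the rows of $I$. These finitely many sets are projections of polyhedra and hence closed. So for large $h$, any of them which contains $\theta_h$ also contains 0. For large $h$, moreover, the run is not abandoned.

If such a run reaches $\lambda=\delta$ in orthant $I$, then $0\in P_I$, and (α) is passed. If it ends on an unbounded arc in orthant $I$, then $0\in Q_I$. Thus $S(E\cup I)$ is not empty, and since $F\subset E\cup I$, (β) is passed.

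Rationality was needed only to make the steps computable, so this proves (a) for arbitrary real data, as well as the finiteness in (b).

For the length of the answer, note that $W(E)$ is the set of last terms $z_n$ of the solutions of

$$z_0=0,\qquad A_Ez_{t+1}=B_Ez_t\quad(0\le t<n).$$

Gaussian elimination therefore gives rational bases of $W$ and $Z$ of polynomial length. The vertex $a$ of $S(E)$ also has polynomial length. Each is computed from $E$ and the original data, so nothing accumulates between stages. Hence $K_I(\delta)^{-1}q(0)$ is rational and of polynomial length.

*Proof of (c).* In the first stage $W=Z=R^n$. Suppose the stage ends with (β). Then $\tilde p$ is non-negative and non-zero, it is carried by rows which are tight at some steady state, and $\tilde p(A-\tilde\lambda B)=0$ with $\delta\le\tilde\lambda<1$. Any $x$ on the last arc satisfies $x\ge-r'$, so

$$\tilde p(b+r)=\tilde p(A-B)x=-(1-\tilde\lambda)\,\tilde pBx\le\tilde pBr'.$$

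Since $r>Br'$, it follows that $\tilde pb<0$, contrary to (2.6). So the first stage ends with (α), and for $E=\emptyset$ this gives a competitive steady state. ■

## 4. THE NECESSITY OF BOUNDED UTILITY

**Theorem 3:**

Let $B\ge0$ and let $\omega$ be concave quadratic. Suppose that (3.1) fails and that $b_1,\dots,b_m$ are positive. Then no stationary program is optimal for any $\delta$ sufficiently near 1.

■ We first show that an optimal steady state $x$ is competitive. Converses of this kind go back to [14], [11] and [8]; we give a direct proof for the present setting.

Let $I$ be the set of rows tight at $x$. If $x$ is not competitive, Farkas' lemma gives $z$ with $(A-\delta B)_Iz\le0$ and $\nabla\omega(x)z>0$. Choose $L$ with $Lb_i\ge|B_iz|$ for all $i\le m$. For $T\ge1$ put

$$z_0=0,\qquad z_t=\delta^{-t}z-Lx\quad(1\le t\le T),\qquad z_t=-L\delta^{-T}x\quad(t>T).$$

We claim that $A_Iz_{t+1}\le B_Iz_t$ for all $t$. For a sign row in $I$ this is clear, since the corresponding coordinate of $x$ is zero and that of $z$ is non-negative. For any other row $i\in I$ we have $A_ix=B_ix+b_i$, and

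$$A_iz_{t+1}-B_iz_t\ \le\ \begin{cases}B_iz-Lb_i,&t=0,\\-Lb_i,&1\le t<T,\\-\delta^{-T}(B_iz+Lb_i),&t=T,\\-L\delta^{-T}b_i,&t>T.\end{cases}$$

Each bound is non-positive, which proves the claim.

The sequence $(z_t)$ is bounded, so $(x+\varepsilon z_t)$ is a program for small $\varepsilon>0$. The derivative of its value at $\varepsilon=0$ is

$$\sum_{t=0}^\infty\delta^t\,\nabla\omega(x)z_t=T\,\nabla\omega(x)z-L\Big(\sum_{t=1}^T\delta^t+\frac{\delta}{1-\delta}\Big)\nabla\omega(x)x.$$

This is positive for large $T$, so $x$ is not optimal.

Now suppose the theorem false. Then there are $\delta_k\to1$ and competitive steady states $x^k$, with prices $p^k$, such that

$$p^k(A-\delta_kB)+Dx^k=c. \tag{4.1}$$

Passing to a subsequence, we may assume that the set of tight rows is the same for all $k$. Put $s_k=|p^k|+|Dx^k|$. If a subsequence of $s_k$ is bounded, then (4.1) gives in the limit $p(A-B)+Dw=c$ for some $p\ge0$ and some $w$. This implies (3.1), contrary to assumption.

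So $s_k\to\infty$, and we may assume that $p^k/s_k\to p$ and $Dx^k/s_k\to Dw$, where $|p|+|Dw|=1$. From (4.1), $p(A-B)+Dw=0$. Multiplying by $x^k$ gives

$$pb+wDx^k=0.$$

Dividing by $s_k$ and passing to the limit, we get $wDw=0$. Hence $Dw=0$ and $pb=0$. The last equation forces $p_1=\dots=p_m=0$, and then $p(A-B)=0$ forces the prices of the sign rows to vanish as well. This contradicts $|p|+|Dw|=1$. ■

With a positive endowment, $x=0$ is a steady state. Theorems 2 and 3 therefore combine as follows.

**Corollary:**

Fix $A$, $B\ge0$ and a concave quadratic $\omega$. An optimal stationary program exists for every $\delta\in(0,1)$ and every endowment admitting a steady state if and only if (3.1) holds.

## 5. TWO EXAMPLES

We omit the sign rows and the perturbation. The first example is that of [5, Section 4]:

$$A=\begin{pmatrix}1\\1\end{pmatrix},\qquad B=\begin{pmatrix}2\\0\end{pmatrix},\qquad b=\begin{pmatrix}-2\\3\end{pmatrix},\qquad\omega(x)=x.$$

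The steady states fill the interval $[2,3]$. Condition (2.4) holds only for $\delta\ge\frac56$, while (2.6) holds for all $\delta>\frac12$. So part (c) of Theorem 2 is already stronger than the theorem of [5]. For $\delta<\frac12$, it is shown in [5] that Lemke's algorithm ends without a solution. Our algorithm starts at $x=3$, $p=(0,1)$, which is a solution for every $\lambda$, and reaches any $\delta$ without a pivot.

The second example needs two stages. Write $x=(\xi_1,\xi_2,\xi_3)$ and let

$$A=\begin{pmatrix}1&0&1\\0&1&-1\end{pmatrix},\qquad B=\begin{pmatrix}2&0&0\\0&2&0\end{pmatrix},\qquad b=\begin{pmatrix}-1\\-3\end{pmatrix},$$

$$\omega(x)=-2\xi_1-4\xi_2+\xi_3-\tfrac12\xi_1^2.$$

There are two stocks, each of which doubles and must meet a fixed requirement. The third activity converts the first good into the second. The steady states are the non-negative vectors with $\xi_1\ge1+\xi_3$ and $\xi_2\ge3-\xi_3$, and (2.5) holds.

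Let $\delta\le\frac12$. No steady state is competitive, since (2.3) would require $p_1(1-2\delta)=-2-\xi_1$. The first stage follows the arc

$$x=(1+2\lambda,\ 3-2\lambda,\ 2\lambda),\qquad p=\frac{(3+2\lambda,\ 4)}{2\lambda-1}.$$

The prices become infinite at $\tilde\lambda=\frac12$, in the direction $(1,1)$, and we obtain the trap $E=\{1,2\}$. In economic terms, the total stock $\xi_1+\xi_2$ is stuck at its subsistence level 4, but its composition can still be chosen.

In the second stage $W=\{z:z_1+z_2=0\}$, and we may take $G=\{1\}$. Multiplying (3.4) by $(1,-1,0)$ and by $(0,0,1)$ gives

$$p_1(1-2\lambda)=2-\xi_1,\qquad p_1=1.$$

The price now stays finite, the run reaches $\lambda=\delta$, and the algorithm returns the optimal steady state

$$x=(1+2\delta,\ 3-2\delta,\ 2\delta).$$

**Conclusion:**

In a von Neumann model with $B\ge0$ and concave quadratic utility bounded above on steady states, there is an optimal stationary program whenever there is a stationary program at all. For rational data, complementary pivoting finds one.

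## REFERENCES

[1] Aubin, J.-P., H. Frankowska and C. Olech, "Controllability of Convex Processes," SIAM Journal on Control and Optimization, Vol. 24, pp. 1192-1211 (1986).

[2] Benhabib, J. and K. Nishimura, "On the Uniqueness of Steady States in an Economy with Heterogeneous Capital Goods," International Economic Review, Vol. 20, pp. 59-82 (1979).

[3] Bochnak, J., M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer (1998), Chapters 2 and 9.

[4] Borwein, J. M. and H. Wolkowicz, "Facial Reduction for a Cone-Convex Programming Problem," Journal of the Australian Mathematical Society, Series A, Vol. 30, pp. 369-380 (1981).

[5] Chung, C.-S. and D. Gale, "A Complementarity Algorithm for Optimal Stationary Programs in Growth Models with Quadratic Utility," Report ORC 81-10, Operations Research Center, University of California, Berkeley (1981).

[6] Dantzig, G. B. and A. S. Manne, "A Complementarity Algorithm for an Optimal Capital Path with Invariant Proportions," Journal of Economic Theory, Vol. 9, pp. 312-323 (1974).

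[7] Evers, J. J. M., "More with the Lemke Complementarity Algorithm," Mathematical Programming, Vol. 15, pp. 214-219 (1978).

[8] Hansen, T. and T. C. Koopmans, "On the Definition and Computation of a Capital Stock Invariant Under Optimization," Journal of Economic Theory, Vol. 5, pp. 487-523 (1972).

[9] Jones, P. C., "Computing an Optimal Invariant Capital Stock," SIAM Journal on Algebraic and Discrete Methods, Vol. 3, pp. 145-150 (1982).

[10] Khan, M. A. and T. Mitra, "On the Existence of a Stationary Optimal Stock for a Multi-sector Economy: A Primal Approach," Journal of Economic Theory, Vol. 40, pp. 319-328 (1986).

[11] Koopmans, T. C., "A Model of a Continuing State with Scarce Capital," Zeitschrift für Nationalökonomie, Suppl. 1, pp. 11-22 (1971).

[12] Lemke, C. E., "Bimatrix Equilibrium Points and Mathematical Programming," Management Science, Vol. 11, pp. 681-689 (1965).

[13] Peleg, B. and H. Ryder, "The Modified Golden Rule of a Multi-Sector Economy," Journal of Mathematical Economics, Vol. 1, pp. 193-198 (1974).

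[14] Sutherland, W. R. S., "On Optimal Development in a Multi-Sectoral Economy: The Discounted Case," Review of Economic Studies, Vol. 37, pp. 585-589 (1970).

[15] Wong, K.-T., "The Eigenvalue Problem λTx + Sx," Journal of Differential Equations, Vol. 16, pp. 270-280 (1974).
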